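\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\MCflip}{\mathcal{MC}_{\mathrm{flip}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\htau}{\widehat{\tau}}

\title{A Short Proof of Fast Mixing for the Distributed Flip Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed flip dynamics is a Markov chain on the $k$-colorings of a graph which
recolors many small two-colored components at once. Carlson, Frishberg, and Vigoda (2023)
showed that it mixes in $O(\log n)$ steps on $n$-vertex graphs of maximum degree
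$\Delta\ge2$ when $k>(11/6-\eps^*)\Delta$, for a fixed $\eps^*>0$. We give a short,
self-contained proof of this theorem, for the same chain with the same parameters. We use
path coupling with a metric that depends on a single count at each neighbor of the
disagreement. A union bound then replaces the case analysis of how extremal configurations
are created, and one comparison lemma accounts for the conflicts caused by the disagreement.
\end{abstract}

\section{Introduction}

This paper concerns a parallel Markov chain for generating random colorings. The input is a
graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$, together with a number of
colors $k$. The setting is the LOCAL model of Linial~\cite{Linial}, where the vertices are
processors that exchange messages with their neighbors in synchronous rounds. One looks for a
chain on proper $k$-colorings whose steps take $O(1)$ rounds and which is close to its
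stationary distribution after $O(\log n)$ steps.

The basic sequential chain is the Glauber dynamics, which recolors one random vertex at a
time. Jerrum~\cite{Jerrum} showed that it mixes rapidly for $k>2\Delta$. Vigoda~\cite{Vigoda}
reached $k>\frac{11}{6}\Delta$ with the flip dynamics, whose moves swap the two colors on a
two-colored component with at most six vertices. Chen, Delcourt, Moitra, Perarnau, and
Postle~\cite{CDMPP} lowered the ratio $11/6$ by about $10^{-5}$, and Carlson and
Vigoda~\cite{CV} lowered it to $1.809$ for $\Delta\ge125$. Recent preprints go much further
for the Glauber dynamics. Boban et al.~\cite{Boban} prove $O(n\log n)$ mixing for
$k\ge(1+\eps)\Delta$ and large $\Delta$, and Mizgerd~\cite{Mizgerd} proves polynomial mixing
for $k\ge\Delta+2$; see also the concurrent work of Shao and Shi discussed in both papers.

In the distributed setting, following Feng, Sun, and Yin~\cite{FSY}, parallel forms of the
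Glauber dynamics that mix in $O(\log n)$ rounds for $k>(2+\eps)\Delta$ were found by Fischer
and Ghaffari~\cite{FG} and by Feng, Hayes, and Yin~\cite{FHY}. Carlson, Frishberg, and
Vigoda~\cite{CFV} introduced a parallel form $\MCflip$ of the flip dynamics. Their main
theorem is that it mixes in $O(\log n)$ steps for $k>(11/6-\eps^*)\Delta$, where
$\eps^*=10^{-7}$. The chain is not symmetric, and its stationary distribution need not be
uniform.

We give a simpler proof of that theorem, stated below as Theorem~\ref{thm:main} with
$\eps^*=10^{-6}$. The only outside result we use is the path coupling theorem of Bubley and
Dyer~\cite{BD}.

\subsection{Motivation}

Our interest is in the argument more than in the threshold. Distributed samplers with fewer
colors can now be obtained by simulating the sequential Glauber dynamics in parallel;
see~\cite[Section 1.2]{DSV}. However, the methods of \cite{Boban,Mizgerd} rest on functional
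inequalities for the uniform distribution, so they do not directly apply to $\MCflip$. Coupling
requires no knowledge of the stationary distribution. The only earlier proof we know for
$\MCflip$ is the coupling proof in~\cite{CFV}, which imports estimates
from~\cite{Vigoda,CDMPP} and adds a long case analysis.

\subsection{Technical Contribution}

Take two colorings that differ only at a vertex $v$, where they have colors $R$ and $B$. Under
Vigoda's coupling, the drift of the Hamming distance is at most $-k$ plus a cost of $11/6$ for
each neighbor of $v$. Chen et al.~\cite{CDMPP} found flip probabilities for which only two
local configurations attain this cost, and they perturbed the metric to exploit the fact that
these configurations are easily destroyed. The proof in~\cite{CFV} uses their metric, so it
must bound every way in which such a configuration can be created. We keep the flip
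probabilities and the idea of perturbing the metric, and make three changes.

First, our metric looks only at the number $b(u)$ of vertices other than $v$ that are adjacent
to $u\in N(v)$ and colored $R$ or $B$. The cost $11/6$ can occur only if $b(u)\in\{1,2\}$. We
give a small discount for $b(u)=0$ and a much smaller one for $b(u)=1$. A positive count falls
at rate $\Omega(k)$, while any count rises at rate at most $2\Delta$. Hence the expected
discount grows in the two cases where we need it to. The discount for $b(u)=0$, the
``unblocked'' case, is due to Carlson and Vigoda~\cite{CV}. Their sequential analysis retunes
the flip probabilities, assumes $\Delta\ge125$, and tracks the discounts at new disagreements.
With a second level of discount, and our more modest target, none of this is needed.

Second, we do not design a coupling of two steps of the distributed chain. We compare each step
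with a reduced step, in which at most one of the clusters affected by $v$ is flipped and these
clusters cause no conflicts. Reduced steps are coupled just as in the sequential setting.

Third, we break ties evenly in Vigoda's coupling, and bound the cost of a neighbor by a sum of
two terms that each depend on one cluster size. A four-row table then replaces the
maximization over configurations in~\cite{Vigoda} and the linear programming analysis
in~\cite{CDMPP}.

\section{Distributed Flip Dynamics}

This section recalls the chain of~\cite{CFV} and states the theorem.

\subsection{Preliminaries}

A \emph{labelling} is a map $\sigma:V\to[k]=\{1,\dots,k\}$. It is a \emph{coloring} if no edge
is monochromatic, and $\Omega$ is the set of colorings. We write $N(w)$ for the set of
neighbors of $w$ in $G$, and $H(\sigma,\tau)$ for the number of vertices at which $\sigma$ and
$\tau$ differ. The \emph{mixing time} of a chain with transition matrix $P$ and stationary
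distribution $\pi$ is the least $t$ such that
$\|P^t(\sigma,\cdot)-\pi\|_{\mathrm{TV}}\le1/4$ for every state $\sigma$. Throughout,
$\Delta\ge2$ and $k>1.8\Delta$.

\subsection{Clusters}

Path coupling passes through improper labellings, so we make our definitions for all
labellings. Let $G_\sigma$ be $G$ with the edges that are monochromatic under $\sigma$
deleted. Thus $G_\sigma=G$ for $\sigma\in\Omega$.

\begin{definition}
For $w\in V$ and $c\in[k]$, the \emph{component} $S_\sigma(w,c)$ is the connected component of
$w$ in the subgraph of $G_\sigma$ induced by the vertices with colors in $\{\sigma(w),c\}$. A
component is specified by its vertex set together with this color set. A \emph{cluster} is a
component with at most six vertices. To \emph{flip} a component $S$ is to exchange its colors
on its vertices; the resulting labelling is $\sigma^S$.
\end{definition}

Each vertex $w$ lies in exactly $k$ components, and flipping $S_\sigma(w,c)$ gives it color
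$c$. As in~\cite{CFV}, this count includes the singleton $S_\sigma(w,\sigma(w))$, whose flip
does nothing. We also set $\sigma^\emptyset=\sigma$.

Two distinct clusters of $\sigma$ \emph{conflict} if they share a vertex, or if they share a
color and are joined by an edge of $G_\sigma$. On colorings this is the rule of~\cite{CFV}. We
use $G_\sigma$ in place of $G$ so that the next bound holds for improper labellings too.

\begin{observation}\label{obs:conflict}
A cluster $S$ conflicts with at most $6k+12\Delta\le13k$ clusters.
\end{observation}

\begin{proof}
At most $6k$ clusters meet $S$. Any other conflicting cluster contains one of the at most
$6\Delta$ vertices $w\notin S$ joined to $S$ in $G_\sigma$. Since $S$ is a component,
$\sigma(w)$ is not a color of $S$. So that cluster is $S_\sigma(w,c)$ for one of the at most
two colors $c$ of $S$.
\end{proof}

\subsection{Algorithm Description}

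The chain has an activation probability $\alpha=\gamma/k$, where $\gamma$ is a small constant.
Its flip probabilities are those that \cite{CFV} takes from~\cite{CDMPP}. Over a common
denominator they are
\begin{equation}\label{eq:f}
(f_1,\dots,f_6)=\tfrac1{1848}\,(1848,\ 555,\ 308,\ 188,\ 108,\ 48),
\qquad f_i=0\ \text{ for } i\ge7.
\end{equation}
One step of $\MCflip$ from $\sigma$ is as follows, with all random choices independent.
\begin{enumerate}
\item Each cluster of $\sigma$ becomes \emph{active} with probability $\alpha$.
\item Each active cluster $S$ becomes \emph{marked} with probability $f_{|S|}$.
\item Every marked cluster that conflicts with no active cluster is flipped.
\end{enumerate}
(In~\cite{CFV} the second coin is tossed after conflicts are resolved, which gives the same
transition probabilities.) The flipped clusters are disjoint, and adjacent ones have no color
in common, so a coloring moves to a coloring. The new color of a vertex depends only on colors
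and coins within constant distance, so a step takes $O(1)$ rounds. Let $P$ be the transition
matrix.

\begin{theorem}\label{thm:main}
Let $\eps^*=10^{-6}$ and fix $0<\gamma\le\eps^*/5000$. For every $\Delta\ge2$, every
$k>(11/6-\eps^*)\Delta$, and every $n$-vertex graph of maximum degree $\Delta$, the chain
$\MCflip$ has a unique stationary distribution $\pi$ on $\Omega$, and
\[
\|P^t(\sigma,\cdot)-\pi\|_{\mathrm{TV}}\le 2n\,(1-\gamma\eps^*/4)^t
\qquad\text{for all }\sigma\in\Omega,\ t\ge0.
\]
In particular, the mixing time is $O(\log n)$, with a constant independent of $\Delta$ and $k$.
\end{theorem}

The value $\gamma=10^{-7}/5000$ used in~\cite{CFV} is in the stated range.

\section{Analysis of Distributed Flip Dynamics}

Here we prove Theorem~\ref{thm:main}, apart from one lemma about single flips whose proof is
in Section~\ref{sec:coupling}.

\subsection{Path Coupling}

For a metric $\rho$ on a finite set, let $W_\rho(\mu,\nu)$ be the minimum of $\E\,\rho(X,Y)$
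over all couplings $(X,Y)$ of the distributions $\mu$ and $\nu$. This is a metric on
distributions.

\begin{theorem}[\cite{BD}; see {\cite[Chapter 14]{LP}}]\label{thm:path}
Let $P$ be a Markov chain on the vertices of a finite connected graph with positive edge
lengths, and let $\rho$ be the shortest-path metric. Suppose that $0<\beta<1$ and
$W_\rho(P(\sigma,\cdot),P(\tau,\cdot))\le(1-\beta)\rho(\sigma,\tau)$ for every edge
$\sigma\tau$. Then $W_\rho(\mu P,\nu P)\le(1-\beta)W_\rho(\mu,\nu)$ for all distributions
$\mu,\nu$.
\end{theorem}

\subsection{Defining the Metric}

Let $\sigma,\tau$ be labellings that differ only at $v$, with $\sigma(v)=R$ and $\tau(v)=B$.
A \emph{blocker} of $u\in N(v)$ is a vertex of $N(u)\setminus\{v\}$ colored $R$ or $B$. Let
$b(u)$ be the number of blockers of $u$. Put $\eta=2\eps^*$ and
\[
\varphi(0)=259\eta,\qquad \varphi(1)=7\eta,\qquad \varphi(b)=0\ \text{ for } b\ge2 .
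\]
Join $\sigma$ and $\tau$ by an edge of length
\begin{equation}\label{eq:rho}
\rho(\sigma,\tau)=1-\frac1k\sum_{u\in N(v)}\varphi(b(u)),
\end{equation}
and extend $\rho$ to all pairs of labellings by shortest paths. All edge lengths lie in
$[1/2,1]$. Hence each edge is itself a shortest path, and $H/2\le\rho\le H$.

From now on we fix such a pair $\sigma,\tau$.

\subsection{Overview}

Call a cluster \emph{common} if it avoids $v$ and is a cluster of both $\sigma$ and $\tau$.
All other clusters of $\sigma$ or of $\tau$ are \emph{special}. A component of $\sigma$ that
avoids $v$ is also a component of $\tau$ unless $v$ attaches to it in $\tau$. This happens
exactly when it has the form
\begin{equation}\label{eq:branch}
S_\sigma(u,B)\quad\text{with } u\in N(v),\ \sigma(u)\ne B .
\end{equation}
So $\sigma$ has at most $k+\Delta$ special clusters, and by symmetry so does $\tau$.

\begin{definition}
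A \emph{pairing} gives a weight $p(S,T)\ge0$ to each pair $(S,T)\ne(\emptyset,\emptyset)$,
where $S$ is a special cluster of $\sigma$ or $\emptyset$, and $T$ is a special cluster of
$\tau$ or $\emptyset$. We require $\sum_Tp(S,T)=f_{|S|}$ for each $S\neq\emptyset$ and
$\sum_Sp(S,T)=f_{|T|}$ for each $T\neq\emptyset$. The \emph{cost} of the pairing is
\[
\Phi=\sum_{S,T}p(S,T)\bigl(H(\sigma^S,\tau^T)-1\bigr).
\]
\end{definition}

The proof rests on three lemmas. The first says that a neighbor costs less than $11/6$ unless
it has one or two blockers. Let $\delta=1/264$, the same gap as in~\cite{CDMPP}, and set
\[
\kappa(b)=\tfrac{11}6\ \text{ for } b\in\{1,2\},\qquad
\kappa(b)=\tfrac{11}6-\delta\ \text{ otherwise}.
\]

\begin{lemma}\label{lem:pairing}
There is a pairing with $\Phi\le-k+\sum_{u\in N(v)}\kappa(b(u))$.
\end{lemma}

We prove this in Section~\ref{sec:coupling}. To use it, we simplify the step of the chain near
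$v$.

\begin{definition}
The \emph{reduced step} from $\sigma$ has two independent stages.
\begin{enumerate}
\item[(i)] Perform a step of $\MCflip$ in which only common clusters can become active.
\item[(ii)] Select at most one special cluster of $\sigma$, each $S$ with probability
$\alpha f_{|S|}$. Overwrite the vertices of the selected cluster $S$ with their colors in
$\sigma^S$.
\end{enumerate}
Call the resulting labelling $\hs$, and define $\htau$ from $\tau$ in the same way.
\end{definition}

The second lemma says that this changes the step only at second order in $\gamma$.

\begin{lemma}\label{lem:reduce}
A step $\sigma\to\sigma'$ of $\MCflip$ can be coupled with the reduced step so that
$\E\,H(\sigma',\hs)\le360\gamma^2$. The same holds for $\tau$.
\end{lemma}

\begin{proof}
Use the same coins for the common clusters in both steps. Let $K$ be the set of special
clusters marked in the true step, and $\widehat K$ the set selected in stage (ii). Both have
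expected size $\lambda=\sum_{S\text{ special}}\alpha f_{|S|}\le2\gamma$. Since
$\Pr(K=\{S\})\le\alpha f_{|S|}=\Pr(\widehat K=\{S\})$, we can couple them, independently of the
common coins, so that $\widehat K=K$ whenever $|K|=1$. This event has probability at least
$\lambda(1-\lambda)$, so
\[
\E\,|K\triangle\widehat K|=2\lambda-2\,\E\,|K\cap\widehat K|\le2\lambda^2\le8\gamma^2 .
\]

A cluster that is flipped in only one of the two steps either lies in $K\triangle\widehat K$,
or belongs to a conflicting pair of active clusters at least one of which is special. By
Observation~\ref{obs:conflict}, the expected number of such pairs is at most
$2k\cdot13k\cdot\alpha^2=26\gamma^2$. A vertex lying in none of these clusters is flipped by
the same single cluster in both steps, or by no cluster, so it gets the same color. Therefore
$\E\,H(\sigma',\hs)\le6(8+2\cdot26)\gamma^2=360\gamma^2$.
\end{proof}

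We now couple $\hs$ with $\htau$. In stage (i) we use the same coins. Conflicts between common
clusters do not depend on the color of $v$, so after this stage the two labellings still
differ only at $v$, with colors $R$ and $B$. In stage (ii) we select the pair $(S,T)$ with
probability $\alpha p(S,T)$, where $p$ is the pairing of Lemma~\ref{lem:pairing}. With the
remaining probability we select $(\emptyset,\emptyset)$. Call this last event $Z$; it has
probability at least $1-2\alpha(k+\Delta)$.

If $(S,T)$ is selected then $H(\hs,\htau)\le H(\sigma^S,\tau^T)$. Indeed, $\hs$ and $\htau$
agree outside $S\cup T\cup\{v\}$, and they equal $\sigma^S$ and $\tau^T$ on
$(S\cap T)\cup\{v\}$. Each remaining vertex changes color in exactly one of $\sigma^S,\tau^T$,
so it is already counted in $H(\sigma^S,\tau^T)$. Hence
\begin{equation}\label{eq:hamming}
\E\,H(\hs,\htau)\le1+\alpha\Phi .
\end{equation}

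The third lemma follows the discount in \eqref{eq:rho}. Let $\widehat b(u)$ be the number of
blockers of $u$ after stage (i), and adopt the convention $\varphi(-1)=\varphi(0)$.

\begin{lemma}\label{lem:discount}
Let $u\in N(v)$ and $b=b(u)$. Then
$\E\bigl[\varphi(\widehat b(u))\mathbf 1_Z\bigr]\ge\varphi(b)+\gamma\, g(b)$, where
\[
g(b)=\begin{cases}
\frac17\bigl(\varphi(b-1)-\varphi(b)\bigr)-5\varphi(b)&\text{if } k\ge5,\\[2pt]
-5\varphi(b)&\text{if } k=4.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $Q$ be the event that $Z$ occurs and no common cluster of the form $S_\sigma(w,R)$ or
$S_\sigma(w,B)$ with $w\in N(u)$ is active. A union bound gives
$\Pr(Q)\ge1-\alpha(2k+4\Delta)\ge1-5\gamma$. On $Q$ no new blocker of $u$ appears, so
$\widehat b(u)\le b$. Since $\varphi$ is nonnegative and nonincreasing,
\[
\E\bigl[\varphi(\widehat b(u))\mathbf 1_Z\bigr]
\ge(1-5\gamma)\varphi(b)
+\bigl(\varphi(b-1)-\varphi(b)\bigr)\Pr\bigl(Q\text{ and }\widehat b(u)<b\bigr).
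\]
It remains to show that the last probability is at least $\gamma/7$ when $b\ge1$ and $k\ge5$.

Fix a blocker $w$ of $u$. At least $k-\Delta-2\ge k/6$ colors $c$ lie outside
$\{R,B\}\cup\sigma(N(w))$. (The inequality follows from $k\ge5$ if $\Delta=2$, from $k\ge6$ if
$\Delta=3$, and from $k>1.8\Delta$ if $\Delta\ge4$.) For each such $c$, the cluster
$S_\sigma(w,c)$ is a common singleton, and it is not among the clusters defining $Q$. By
Observation~\ref{obs:conflict}, with probability at least $\alpha(1-13\gamma-5\gamma)$ it is
active, no conflicting cluster is active, and $Q$ occurs. Since $f_1=1$, the vertex $w$ then
receives color $c$, and so $\widehat b(u)<b$. These events are disjoint for different $c$, and
$(k/6)\,\alpha(1-18\gamma)\ge\gamma/7$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $Z$ the distance $\rho(\hs,\htau)$ is given by \eqref{eq:rho} with $\widehat b$ in place of
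$b$. Off $Z$ we use $\rho\le H$. Together with \eqref{eq:hamming} and
Lemmas~\ref{lem:pairing} and~\ref{lem:discount}, this gives
\begin{align}
\E\,\rho(\hs,\htau)
&\le\E\,H(\hs,\htau)-\frac1k\sum_{u\in N(v)}\E\bigl[\varphi(\widehat b(u))\mathbf 1_Z\bigr]
\notag\\
&\le\rho(\sigma,\tau)-\gamma+\alpha\sum_{u\in N(v)}\bigl(\kappa(b(u))-g(b(u))\bigr).
\label{eq:drift}
\end{align}
We claim that the last sum is at most $(1-\eta/4)k$. If $k\ge5$, then
\[
g(0)=-1295\eta,\qquad g(1)=g(2)=\eta,\qquad g(b)=0\ \text{ for } b\ge3 .
\]
Since $1296\eta<\delta$, we have $\kappa(b)-g(b)\le11/6-\eta$ for every $b$. The sum is thus
at most
\[
(11/6-\eta)\Delta\le(1-\eta/4)(11/6-\eta/2)\Delta<(1-\eta/4)k .
\]
If $k=4$, then $\Delta=2$ and the sum is at most $2(11/6+1295\eta)<3.7$, so the claim holds
again.

By \eqref{eq:drift} and the claim, $\E\,\rho(\hs,\htau)\le\rho(\sigma,\tau)-\gamma\eta/4$. Now
apply Lemma~\ref{lem:reduce} to both $\sigma$ and $\tau$, and use $\rho\le H$ and the triangle
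inequality for $W_\rho$:
\[
W_\rho\bigl(P(\sigma,\cdot),P(\tau,\cdot)\bigr)
\le\rho(\sigma,\tau)-\gamma\eta/4+720\gamma^2
\le(1-\gamma\eta/8)\,\rho(\sigma,\tau).
\]
The last step uses $720\gamma\le\eta/8$ and $\rho(\sigma,\tau)\le1$. So
Theorem~\ref{thm:path} applies with $\beta=\gamma\eta/8=\gamma\eps^*/4$.

The set $\Omega$ is nonempty and the chain never leaves it, so it supports a stationary
distribution $\pi$. Distinct labellings are at distance between $1/2$ and $n$. Hence, for
every starting state $\sigma_0$,
\[
\|P^t(\sigma_0,\cdot)-\pi\|_{\mathrm{TV}}
\le2W_\rho\bigl(P^t(\sigma_0,\cdot),\pi P^t\bigr)\le2n(1-\beta)^t .
\]
This also shows that $\pi$ is unique.
\end{proof}

\section{Coupling Analysis for Special Clusters}\label{sec:coupling}

It remains to prove Lemma~\ref{lem:pairing}. The pairing is that of Vigoda~\cite{Vigoda},
except for the treatment of ties and of the colors $R$ and $B$. We allow components of any
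size in it, since those with more than six vertices carry weight zero. From \eqref{eq:f}, for
all $i\ge1$,
\begin{equation}\label{eq:props}
if_i\le1,\qquad (i-1)f_i\le\tfrac13,\qquad (i-2)f_i\le\tfrac29 .
\end{equation}

Fix a color $c$. Let $N_c$ be the set of neighbors of $v$ with color $c$, let $d=|N_c|$, and
put
\[
\widehat S=S_\tau(v,c),\qquad A=|\widehat S|,\qquad
\widehat T=S_\sigma(v,c),\qquad A'=|\widehat T|.
\]
The \emph{branches} of $\widehat S$ are those components $S_\sigma(u,B)$, $u\in N_c$, that
avoid $v$; if $c=B$ we give it no branches. The branches of $\widehat T$ are those components
$S_\tau(u,R)$, $u\in N_c$, that avoid $v$; if $c=R$ we give it no branches. Note that
$\widehat S$ is flipped in $\tau$ and its branches are flipped in $\sigma$, while the reverse
holds for $\widehat T$.

By \eqref{eq:branch}, as $c$ varies, $\widehat S$, $\widehat T$ and their branches list each
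special cluster of $\sigma$ and of $\tau$ exactly once. So it suffices to pair these
components among themselves, for each $c$, at a cost
\begin{equation}\label{eq:goal}
\Phi_c\le-1+\sum_{u\in N_c}\kappa(b(u)).
\end{equation}
If $d=0$, then $\widehat S$ and $\widehat T$ are singletons and there are no branches. Give
$(\widehat T,\widehat S)$ weight $1$. Both flips give $v$ color $c$, so $\Phi_c=-1$. From now
on $d\ge1$, and until Section~\ref{sec:improper} we assume $c\notin\{R,B\}$.

\subsection{The Pairing}

Since $c\notin\{R,B\}$, each of $\widehat S$ and $\widehat T$ is the disjoint union of $\{v\}$
and its branches. Assign each branch to one vertex of $N_c$ that it contains, its
\emph{owner}. Divide the weight $f_A$ equally among the largest branches of $\widehat S$.

Suppose $u\in N_c$ owns a branch $S$ of $\widehat S$. Let $a=|S|$, let $r\ge0$ be the share of
$f_A$ that $S$ received, and let $q=f_a-r\ge0$. Define
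\begin{equation}\label{eq:xy}
x=(A-1-a)r+aq=af_a+(A-1-2a)r,\qquad y=x-q=(a-1)f_a+(A-2a)r .
\end{equation}
If $u$ owns no branch of $\widehat S$, set $S=\emptyset$ and $a=r=q=x=y=0$. Define
$T,a',r',q',x',y'$ from $\widehat T$ in the same way, and let $m=\min\{q,q'\}$. For each
$u\in N_c$ we use the following pairs, omitting those of weight zero.
\[
\begin{array}{l|ccccc}
\text{pair}&(S,\widehat S)&(\widehat T,T)&(S,T)&(S,\emptyset)&(\emptyset,T)\\ \hline
\text{weight}&r&r'&m&q-m&q'-m\\
\text{increase in $H$, at most}&A-1-a&A'-1-a'&a+a'-1&a&a'
\end{array}
\]
In the first two pairs the flips agree on the branch, and $v$ was already a disagreement. In
the third pair both branches contain $u$. Every component gets its required total weight, and
the cost of the pairs of $u$ is at most
\begin{equation}\label{eq:cost}
x+x'-m=\max\{x+y',\ x'+y\}.
\end{equation}

\subsection{Color Appears Once or Twice}

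If $d=1$, then $A=a+1$ and $r=f_{a+1}$. If $d=2$ and $r>0$, then $S$ is a largest of at most
two branches, so $A\le2a+1$. Equality means that there are two branches of size $a$, and then
$r=f_{2a+1}/2$. Substituting into \eqref{eq:xy} gives the following bounds, in units of
$1/1848$. For $a=0$ or $a\ge7$ we have $x=y=0$.
\[
\begin{array}{ll|rrrrrr}
&&a=1&2&3&4&5&6\\ \hline
d=1:&x=a(f_a-f_{a+1})&\mathbf{1293}&494&360&320&300&288\\
&y=(a-1)(f_a-f_{a+1})&0&\mathbf{247}&240&240&240&240\\ \hline
d=2:&x\le af_a&\mathbf{1848}&1110&924&752&540&288\\
&y\le(a-1)f_a+f_{2a+1}/2&154&609&\mathbf{616}&564&432&240
\end{array}
\]
The same bounds hold for $x',y'$ in terms of $a'$. The bold entries add up to
$1540/1848=5/6$ for $d=1$ and to $2464/1848=4/3$ for $d=2$. In both cases this is
$11/6-1/d$. Every other entry is below the bold entry of its row by at least
$7/1848=\delta$.

Hence \eqref{eq:cost} is at most $11/6-1/d$, and it is at most $11/6-\delta-1/d$ unless
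$\{a,a'\}=\{1,d+1\}$. In this exceptional case the larger branch contains a neighbor of $u$
colored $R$ or $B$, so $b(u)\ge1$. Also, all blockers of $u$ lie in
$(S\cup T)\setminus\{u\}$, so $b(u)\le d\le2$. In all cases, then, \eqref{eq:cost} is at most
$\kappa(b(u))-1/d$. Summing over $u\in N_c$ gives \eqref{eq:goal}.

\subsection{Color Appears More Than Twice}

By \eqref{eq:props} and \eqref{eq:xy}, we have $x\le1+(A-2)r$ and $y\le\frac13+(A-2)r$, and
likewise for $x'$ and $y'$. The shares $r$ add up to $f_A$, and the shares $r'$ add up to
$f_{A'}$. Summing \eqref{eq:cost} over $u\in N_c$ gives, for $d\ge3$,
\[
\Phi_c\le\tfrac43d+(A-2)f_A+(A'-2)f_{A'}\le\tfrac43d+\tfrac49
\le\bigl(\tfrac{11}6-\delta\bigr)d-1 .
\]
This implies \eqref{eq:goal}.

\subsection{Color Appears at the Disagreement}\label{sec:improper}

Finally, let $c\in\{R,B\}$ and $d\ge1$, which happens only if $\sigma$ or $\tau$ is improper.
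By symmetry take $c=R$. Since $\kappa>1.8$, it is enough to show that $\Phi_c\le1.8d-1$.

Pair every component with $\emptyset$. Flipping $\widehat T$ does nothing, and it has no
branches. Flipping $\widehat S$ in $\tau$ removes the disagreement at $v$ and creates $A-1$
others, at a cost of $(A-2)f_A\le2/9$. Each of the at most $d$ branches of $\widehat S$ costs
$af_a\le1$, where $a$ is its size. If $d\ge2$, the total is at most $d+2/9\le1.8d-1$. If $d=1$
and there is no branch, the total is at most $2/9<0.8$.

In the remaining case $d=1$ and $\widehat S=\{v\}\cup S$ for a branch $S$ of size $a$, so that
$\sigma^S=\tau^{\widehat S}$. Here we instead give $(S,\widehat S)$ weight $f_{a+1}$ and
$(S,\emptyset)$ weight $f_a-f_{a+1}$. By the first row of the numerical table,
$\Phi_c\le a(f_a-f_{a+1})\le1293/1848<0.8$.

Thus \eqref{eq:goal} holds for every color, and summing over $c\in[k]$ proves
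Lemma~\ref{lem:pairing}. \qed

\end{document}
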